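# Near-Optimal Condensing for Constrained Linear MPC with Horizon-Free Size, Polynomial for a Fixed Number of Resonances

Claude

*Autonomous unpublished manuscript*

***Abstract*— Orthogonal condensing removes the dynamics from a Model Predictive Control (MPC) problem, but leaves a Quadratic Program (QP) that grows with the horizon $p$. We show that this QP can itself be condensed. Suppose that the linear model, a positive definite stage weight, and a bounded constraint polytope with the origin in its interior are constant in prediction. We construct a QP with $(2d\kappa/(\zeta\epsilon))^{O(k+1)}$ variables and stage constraints. Here $d$ is the number of states and inputs, $\kappa$ bounds the conditioning of the weight and of the polytope, and $k$ counts the fundamental frequencies of those poles of the condensed model whose damping is below $\zeta$. Every feasible point satisfies the original dynamics and constraints exactly. The optimal value is at most $1+\epsilon$ times that of the MPC problem with stage constraints tightened by the factor $1-\epsilon$. Neither stability nor controllability is assumed, and no time constant enters the bound. Given the poles and frequencies, the QP is formed in a number of exact real operations polynomial in that bound and in $\log p$. The linear growth of the exponent in $k$ is unavoidable for linear parametrizations and, under the exponential time hypothesis, for any algorithm in the bit model.**

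***Index Terms*— Model predictive control, robust variable elimination, move blocking, linear parameter-varying systems, computational complexity.**

## I. Introduction

Linear Model Predictive Control (MPC) solves a Quadratic Program (QP) at every sample. The fastest dynamics set the sample time and the slowest set the look-ahead, so the number $p$ of prediction steps can be very large. In Linear Parameter-Varying (LPV) MPC the model is constant in prediction, but is replaced at every execution. A complexity bound must then cover all the models that may occur, including unstable and nearly uncontrollable ones.

Cimini and Bemporad [1], building on [2], eliminate the dynamics with an orthonormal null-space basis. They exploit the convergence of a blocked QR recursion to make the cost of the factorization asymptotically constant in $p$. The resulting QP still has one input vector and one set of constraints per prediction step. This raises the question of whether the whole problem admits a robust condensing of constant and moderate size.

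Many reductions are in use, among them move blocking [3], basis functions with sampled and tightened constraints [4], and subspaces learned from data [2], [5]. For a fixed stabilizable plant, a finite number of free moves recovers the constrained linear quadratic regulator [6], but that number depends on the plant. Grids that coarsen along the horizon are justified by exponential decay of sensitivity [7], [8], with rates that depend on stabilizability or conditioning constants. To our knowledge, none of these results gives a size that is polynomial in the dimension and free of both the horizon and the time constants.

### A. Contribution

We show that the size needed for a given accuracy is governed by oscillation. Slow, stiff, unstable, or uncontrollable modes carry no additional price unless they produce lightly damped poles.

The main results are Theorems 4.1 and 4.2. For time-invariant data satisfying the scaling condition (2), they give an exactly feasible QP that is near-optimal relative to the slightly tightened problem. For a fixed number $k$ of fundamental frequencies (Definition 2.1), its size is polynomial in $d$, $\kappa$, $1/\zeta$, and $1/\epsilon$, and does not depend on $p$. Forming it takes a number of real operations polylogarithmic in $p$. Theorems 5.1 and 5.2 show that the exponent has the right order in $k$.

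The proof rests on two properties of the orthogonal projector $P=ZZ'$ of robust condensing. First, its peak gain is at most $23n^2$ for every model of order $n$ and every horizon. Second, it almost commutes with a doubly stochastic average over time whose approximate rank is bounded independently of $p$. Such an average preserves convex constraints and cannot increase a convex cost, and the two properties allow the dynamics to be restored by a uniformly small correction.

Several tools are borrowed: the peak-gain inequality of Boyd and Doyle [9], polynomials with a prescribed zero as used in Turán's power-sum method [10], [11], rational orthonormal bases [12], and averaging over random partitions [13]. Pole-independent bounds of a related kind are known for filters that reproduce the solutions of a linear recurrence [14].

Section II states the problem and Section III constructs the reduced basis. Section IV derives the QP, and Section V proves the lower bounds.

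### B. Notation and definitions

Transposes are written $X'$, adjoints $X^*$, and $[X,Y]=XY-YX$. The Euclidean norm is $|\cdot|$, and $\|y\|_q$ is the $\ell_q$ norm of the sequence $(|y_t|)$. Sequences given on an interval are extended by zero to $\mathbb Z$, and real spaces are complexified when needed.

For an operator, $\|X\|_q$ is the induced norm and $\|X\|_\star=\max(\|X\|_1,\|X\|_\infty)$. By duality and interpolation, $\|X^*\|_\star=\|X\|_\star$ and $\|X\|_2^2\le\|X\|_1\|X\|_\infty$. Scalar operators act componentwise on vector sequences. The operators $\chi_+$, $\chi_-$, and $\chi$ restrict a sequence to $t\ge0$, $t<0$, and $0\le t<p$.

The unit delay is $z$, and sequences are identified with their generating functions. For a filter $F=\sum_tF_tz^t$ we put $\|F\|_{\rm w}=\sum_t\|F_t\|_2$, so that $\|F\|_\star\le\|F\|_{\rm w}$.

The letter $C$ denotes absolute constants that may change from line to line. We write $X\lesssim Y$ for $X\le(2n)^CY$.

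## II. Problem statement

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d=n+m$, and $w_t=(x_t,u_t)$. Consider

$$
\begin{aligned}
V_\gamma(x)=\min\ &\sum_{t=0}^{p-1}w_t'Hw_t+x_p'H_fx_p\\
\text{s.t. }&x_{t+1}=Ax_t+Bu_t,\quad w_t\in\gamma\mathbb W,\quad 0\le t<p,\\
&x_0=x,\quad x_p\in\mathbb X,
\end{aligned}\tag{1}
$$

with $V_\gamma(x)=\infty$ if the problem is infeasible. The MPC problem has $\gamma=1$. The pair $(A,B)$, the matrix $H_f\succeq0$, and the polyhedron $\mathbb X$ are arbitrary. The weight $H$ and the polytope $\mathbb W$ satisfy

$$
I\preceq H\preceq\kappa^2I,\qquad \{|w|\le1\}\subseteq\mathbb W\subseteq\{|w|\le\kappa\}.\tag{2}
$$

Put $M_0=[A\ \ B]$, $M_1=[I\ \ 0]$, and $M(z)=M_1-zM_0$. Let $\mathcal T$ be the space of trajectories $w=(w_0,\dots,w_{p-1})$ of the model. The *endpoints* of $w$ are $x_0=M_1w_0$ and $x_p=M_0w_{p-1}$. The subspace $\mathcal T_0$ with zero endpoints consists of the sequences supported in $[0,p)$ that satisfy $Mw=0$ on all of $\mathbb Z$.

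Let $Z$ be an orthonormal basis of $\mathcal T_0$ and $P=ZZ'$. Let $\mathcal S$ be the orthogonal complement of $\mathcal T_0$ in $\mathcal T$. Its elements are the minimum-norm trajectories with given endpoints, so $\dim\mathcal S\le2n$. The parametrization $w=s+Z\bar z$, $s\in\mathcal S$, is the robust condensing of [1] with both endpoints carried by $s$.

By the Fejér–Riesz theorem,

$$
\Delta(z):=\det\big(M(z)M(1/z)'\big)=c\,a(z)a(1/z),\qquad a(z)=\prod_{i=1}^n(1-\lambda_iz),\tag{3}
$$

where $c>0$, $a$ is real, and $|\lambda_i|\le1$. We call the $\lambda_i$ the *poles* of the condensed model. For a controllable pair they are the closed-loop eigenvalues of the linear quadratic regulator with identity weights (Appendix A).

*Definition 2.1:* Let $0<\zeta\le1$ and $0\le k\le n$. The model is *$(\zeta,k)$-damped*, with fundamental frequencies $\omega\in\mathbb R^k$, if for every pole $\lambda$ there is $\nu\in\mathbb Z^k$ with $\sum_l|\nu_l|\le1/\zeta$ and

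$$
\zeta\,|\lambda-e^{\mathrm i\nu'\omega}|\le1-|\lambda|.\tag{4}
$$

For $k=0$ the condition is $\zeta|\lambda-1|\le1-|\lambda|$. In the limit of fast sampling this says that the damping ratio is at least $\zeta$. It allows arbitrarily slow poles, including $\lambda=1$. Every model is $(1,k)$-damped for some $k\le\lceil n/2\rceil$: take one frequency for each conjugate pair, and $\pi$ for the negative poles.

*Remark 2.1:* Damping can sometimes be read from $A$ alone. Let $\lambda\ne0$ be a pole, let $v$ be a unit null vector of $M(\lambda)M(1/\lambda)'$, and put $b=v^*A'v$. Then $\lambda\bar b+b/\lambda$ is real and at least $1+|b|^2$. Together with $|\lambda|\le1$, this forces $\lambda/b\in(0,1]$. Hence the model is $(\zeta,0)$-damped for every $B$ if the numerical range of $A$ lies in $\{b:\zeta|b-1|\le1-|b|\}$. It is $(1,0)$-damped for every $B$ if $A=A'\succeq0$, whether or not $A$ is stable.

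We need two classical facts, the first due to [9].

*Lemma 2.1:* (a) A stable causal filter $F$ of McMillan degree at most $n$ satisfies $\|F\|_{\rm w}\le(2n+1)\max_{|z|=1}\|F(z)\|_2$.

(b) After reordering the poles, there are $n_c\le n$, with $|\lambda_i|<1$ for $i\le n_c$, and a stable causal filter $G$ of McMillan degree at most $n_c$ such that $MG=0$ and $G^*G=I$. With $a_c=\prod_{i\le n_c}(1-\lambda_iz)$, the product $a_cG$ is a polynomial of degree at most $n_c$. Every element of $\mathcal T_0$ equals $Gv$ for some $v$ supported in $[0,p)$.

*Proof:* See Appendix A. ■

## III. A reduced basis for the trajectories

Orthogonality controls the energy of a correction, whereas constraints depend on its peak. We start by bounding the latter.

*Theorem 3.1:* For every $(A,B)$ and every $p$, $\|P\|_\star\le23n^2$.

*Proof:* Since $P$ is symmetric, it suffices to bound $\|Py\|_1$ for a unit vector $y$ supported at one time $t\in[0,p)$. If $p\le10n^2$, use $\|Py\|_1\le\sqrt p$. Let $p>10n^2$, and suppose first that $t\le(p-1)/2$.

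Put $v=\chi_+G^*y$ and $g=Gv$. By Lemma 2.1, $v$ is supported in $[0,t]$, $\|v\|_1\le2n+1$, and $\|g\|_1\le(2n+1)^2$. Moreover, $g$ is the orthogonal projection of $y$ onto a space containing $\mathcal T_0$, so $Py=Pg$.

Let $l=\lfloor(p-1)/(2n)\rfloor\ge0.4p/n$. By [10] there is a polynomial $\psi$ of degree at most $l$ with $\psi(0)=1$, $\psi(1)=0$, and
$$|\psi(z)|\le\sec^{l+1}\frac{\pi}{2l+2}\le e^{2/l},\qquad |z|\le1.$$
Set $\varphi(z)=\prod_{i\le n_c}\psi(\lambda_iz)$. Then $\varphi/a_c$ is a polynomial of degree at most $n_c(l-1)$, so $\varphi G$ is a polynomial of degree at most $nl$. Thus $\varphi g$ is supported in $[0,p)$ and belongs to $\mathcal T_0$.

Since $\varphi(0)=1$, Parseval's identity gives $\|1-\varphi\|_2^2\le e^{4n/l}-1\le20n^2/p$ for the coefficient sequence of $1-\varphi$. As $G$ is an isometry,
$$\|g-Pg\|_2\le\|g-\varphi g\|_2=\|(1-\varphi)v\|_2\le\sqrt{20/p}\;n(2n+1).$$
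Therefore $\|Py\|_1\le\|g\|_1+\sqrt p\,\|g-Pg\|_2\le23n^2$.

For $t>(p-1)/2$ we reverse time. The elements of $\mathcal T_0$ have reachable states, so we may restrict the model to its reachable subspace. Then $M_0$ has full row rank, and $M_0=R_0M_1U$ with $R_0$ invertible and $U$ orthogonal. The map $\tilde w_t=Uw_{p-1-t}$ preserves all the norms. It carries $\mathcal T_0$ onto the corresponding space of the model $[\tilde A\ \ \tilde B]=R_0^{-1}M_1U'$, to which the first case applies. ■

### A. An average that almost preserves the dynamics

From now on the model is $(\zeta,k)$-damped. Fix $\delta\in(0,1/2]$ and put $\eta=\delta/\zeta$. If $p<1200n^4$ we take $K=I$, and the estimates of this subsection are trivial.

Otherwise let $r=1-600n^3/p$. Let $\mathcal L$ consist of the numbers $r\lambda_i$ and of those $\lambda_i$ with $|\lambda_i|<1$. It has at most $2n$ elements, and each satisfies (4), since that condition defines a convex set containing $0$. Put $T_\mu=1/(1-|\mu|)$ and

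$$
f(x)=\sum_{\mu\in\mathcal L}\frac{16}{\delta T_\mu(1+\delta x/T_\mu)^2}.\tag{5}
$$

Write $\langle t\rangle$ for the distance from $t$ to $p\mathbb Z$. We draw a random partition of $\mathbb Z$ through the following independent choices.

1. The *edge* $e$, which joins $e-1$ and $e$, is cut with probability $\rho_e=\min(1,f(\langle e\rangle))$. Edges in $p\mathbb Z$ are always cut.
2. For each $l\le k$, the circle is divided into $\lceil1/\delta\rceil$ equal arcs with a uniformly random rotation.

We write $t\sim j$ if no cut separates $t$ and $j$ and, for each $l$, the phases $\omega_lt$ and $\omega_lj$ lie in the same arc. Let $K$ be the expectation of the operator that averages a sequence over each class.

The matrix $K$ is symmetric and doubly stochastic. It commutes with $\chi$, with $z^p$, and with the reflection $\mathcal R:t\mapsto-1-t$. Its rows satisfy

$$
\|K(t,\cdot)-K(j,\cdot)\|_1\le2\Pr[t\not\sim j].\tag{6}
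$$

It is used only in the analysis and is never computed.

For $\mu\in\mathcal L$ define
$$E_\mu=\frac{(1-|\mu|)z}{1-\mu z},\qquad b_\mu=\frac{z-\bar\mu}{1-\mu z}=-\bar\mu+(1+|\mu|)E_\mu.$$
Let $g_\mu$ be the sequence $(\mu^t)_{t\ge0}$. The filter $b_\mu$ is all-pass, and $g_\mu$ spans the orthogonal complement of $b_\mu\ell_2[0,\infty)$ in $\ell_2[0,\infty)$. Hence
$$Q_\mu:=\chi_+-b_\mu\chi_+b_\mu^*=(1-|\mu|^2)g_\mu g_\mu^*.$$

*Lemma 3.1:* For $\mu\in\mathcal L$, we have $\|[K,E_\mu]\|_\star\le C\eta$ and $\|(I-K)Q_\mu\|_\star\le C\eta$. If $T_\mu\ge\delta p$, then also $\|(I-K)E_\mu\|_\star\le C\eta$.

*Proof:* See Appendix B. ■

Partial fractions cannot extend these estimates to order $n$ with uniform constants, because poles may cluster. We use all-pass cascades instead. Let $\beta$ be a product of at most $n$ factors $b_{\mu_i}$, $\mu_i\in\mathcal L$, and let $\beta_{<i}$ be the product of the first $i-1$. Every subproduct has $\|\cdot\|_{\rm w}\le2n+1$ by Lemma 2.1. Telescoping gives

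$$
\chi_+-\beta\chi_+\beta^*=\sum_i\beta_{<i}Q_{\mu_i}\beta_{<i}^*.\tag{7}
$$

The Leibniz rule for commutators, Lemma 3.1, and (7) then yield

$$
\|[K,\beta]\|_\star\lesssim\eta,\qquad\|(I-K)(\chi_+-\beta\chi_+\beta^*)\|_\star\lesssim\eta.\tag{8}
$$

*Lemma 3.2:* For $s\in\mathcal S$ and $q\in\{1,2,\infty\}$, we have $\|(I-K)s\|_q\lesssim\eta\|s\|_q$.

*Proof:* See Appendix C. ■

*Theorem 3.2:* For a $(\zeta,k)$-damped model, $\|[K,P]\|_\star\lesssim\eta$. Moreover,

$$
\|(I-P)(I-K)w\|_q\lesssim\eta\|w\|_q,\qquad w\in\mathcal T,\quad q\in\{1,2,\infty\}.\tag{9}
$$

*Proof:* Let $\beta=\prod_{i\le n_c}b_{\lambda_i}=z^{n_c}a_c^*/a_c$. Each entry of $\tilde G=(G-G_0)/z$ is a polynomial of degree less than $n_c$ divided by $a_c$. Thus the sequence $\beta^*\tilde G$ is supported on negative times, and $\tilde G$ is fixed by the operator (7). Expanding it accordingly,
$$G=G_0+\sum_{i\le n_c}D_i\,\beta_{<i}E_{\lambda_i},\qquad\|D_i\|_2\le2\|\beta_{<i}^*\tilde G\|_{\rm w}\le2(2n+1)^2,$$
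with constant matrices $D_i$. Lemma 3.1 and (8) give $\|[K,G]\|_\star\lesssim\eta$, and hence $\|[K,GG^*]\|_\star\lesssim\eta$.

The operator $Y=\chi GG^*\chi-P$ is symmetric, and $\|Y\|_\star\lesssim1$ by Theorem 3.1. Its range lies in $\mathcal T$ because $MG=0$. Also $PY=0$, because $GG^*$ projects onto a space containing $\mathcal T_0$. The range of $Y$ therefore lies in $\mathcal S$, and Lemma 3.2 gives $\|(I-K)Y\|_\star\lesssim\eta$. Taking adjoints gives $\|Y(I-K)\|_\star\lesssim\eta$. The first claim follows from $[K,P]=\chi[K,GG^*]\chi-[K,Y]$.

Finally, $(I-P)(I-K)w=(I-K)(I-P)w+[P,K]w$ and $(I-P)w\in\mathcal S$. Lemma 3.2 and Theorem 3.1 now give (9). ■

### B. The reduced basis

Let $L=\lceil n/\delta^4\rceil$ and $\sigma=\delta^3/(k+1)$. Divide $[0,p)$ into at most $4nL$ *blocks* at the edges $e$ with

$$
\langle e\rangle=\Big\lceil\frac{T_\mu}{\delta}\,\frac{i}{L-i}\Big\rceil,\qquad\mu\in\mathcal L,\quad1\le i<L.\tag{10}
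$$

If $p<1200n^4$, make each time a block instead.

Before rounding, the points (10) split the integral of the term $\mu$ of (5) into $L$ parts equal to $16/(\delta^2L)$. Since $f(x)\le\int_{x-1}^xf$, the edges inside a block have total cut probability at most $2\cdot2n\cdot16/(\delta^2L)\le64\delta^2$.

Call $t$ and $j$ *close* if they belong to the same block and each pair of phases $\omega_lt$, $\omega_lj$ is within distance $\sigma$ on the circle. The arcs separate close times with probability at most $k\lceil1/\delta\rceil\sigma/(2\pi)\le\delta^2$. By (6),

$$
\|K(t,\cdot)-K(j,\cdot)\|_1\le130\,\delta^2\qquad\text{for close }t,j.\tag{11}
$$

For a block $\mathcal I$ and $\alpha=(\mathcal I,\alpha_1,\dots,\alpha_k)$ with $\alpha_l\in\{0,\dots,R\}$, set

$$
\theta_\alpha(t)=\mathbf 1_{\mathcal I}(t)\prod_{l=1}^kc_R\cos^{2R}\Big(\frac{\omega_lt}2-\frac{\pi\alpha_l}{R+1}\Big).\tag{12}
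$$

The sum of $R+1$ equally spaced translates of a trigonometric polynomial of degree $R$ is constant. We choose $c_R$ to make this constant $1$, so that $c_R\le1$ and $\sum_\alpha\theta_\alpha=1$. For $k=0$ the $\theta_\alpha$ are the indicators of the blocks. Define
$$(\Theta\xi)_t=\sum_\alpha\theta_\alpha(t)\xi_\alpha,\qquad(\Theta^\sharp y)_\alpha=\frac{\sum_t\theta_\alpha(t)y_t}{\|\theta_\alpha\|_1},$$
with $\xi_\alpha\in\mathbb R^d$ and $0/0=0$. The matrix $\Theta\Theta^\sharp$ is doubly stochastic.

*Lemma 3.3:* For $R=\lceil C(k/\sigma)^3\rceil$, each row $t$ of $\Theta\Theta^\sharp$ has mass at most $\sigma$ on the times that are not close to $t$.

*Proof:* See Appendix D. ■

We fix this $R$ and use the parametrization

$$
\hat w=s+P\Theta\xi,\qquad s\in\mathcal S.\tag{13}
$$

Thus $\hat w$ is the trajectory nearest to $\Theta\xi$ among those with the endpoints of $s$.

*Theorem 3.3:* For a $(\zeta,k)$-damped model there are at most $(2n/\delta)^{C(k+1)}$ indices $\alpha$. Given $w\in\mathcal T$, put $s=(I-P)w$ and $\xi=\Theta^\sharp Kw$. Then (13) is a trajectory with the endpoints of $w$, and

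$$
\|\hat w-Kw\|_q\lesssim\eta\|w\|_q,\qquad q\in\{2,\infty\}.\tag{14}
$$

*Proof:* The count follows from (10), (12), and $k\le n$. The endpoints agree because $\hat w-w\in\mathcal T_0$. By (11) and Lemma 3.3, the operator $(\Theta\Theta^\sharp-I)K$ on $[0,p)$ has $\ell_\infty$ norm at most $130\delta^2+2\sigma$. Its $\ell_1$ norm is at most $2$, so its $\ell_2$ norm is at most $C\delta$. Now apply Theorems 3.1 and 3.2 to
$$\hat w-Kw=(I-P)(I-K)w+P(\Theta\Theta^\sharp-I)Kw.\qquad■$$

*Remark 3.1:* For a given $\delta$, the subspace (13) does not depend on the cost or on the constraints. The average $Kw$ satisfies every time-invariant convex stage constraint that $w$ does. By Jensen's inequality, $\sum_t\ell((Kw)_t)\le\sum_t\ell(w_t)$ for every convex $\ell$. One subspace therefore serves all such problems, up to the error (14).

## IV. Implications for Model Predictive Control

It remains to reduce the number of constraints. Write $\|\xi\|_\infty=\max_\alpha|\xi_\alpha|$.

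*Lemma 4.1:* Let $0<\tau\le1/2$. There is a set $\mathcal N\subseteq[0,p)$ of at most $(2n/(\delta\zeta\tau))^{C(k+1)}$ times with the following property. For each $t\in[0,p)$ there is $j\in\mathcal N$ such that every trajectory (13) satisfies
$$|\hat w_t-\hat w_j|\le\tau\big(\|\hat w\|_\infty+\|\xi\|_\infty\big).$$

*Proof:* See Appendix E. ■

### A. QP formulation

Given $\epsilon\in(0,1)$, let $\tau=\epsilon/(8\kappa)$ and $\delta=\zeta\tau/(2n)^C$, with $C$ large enough that the error in (14) is at most $\tau\|w\|_q$. The condensed problem is

$$
\begin{aligned}
\hat V(x)=\min_{s\in\mathcal S,\ \xi}\ &\sum_{t=0}^{p-1}\hat w_t'H\hat w_t+x_p'H_fx_p\\
\text{s.t. }&x_0=x,\quad x_p\in\mathbb X,\\
&\xi_\alpha\in\mathbb W\ \text{ for all }\alpha,\qquad\hat w_j\in(1-\tfrac\epsilon2)\mathbb W\ \text{ for }j\in\mathcal N,
\end{aligned}\tag{15}
$$

where $\hat w$ is given by (13) and $x_0,x_p$ are the endpoints of $s$. Put
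$$\Omega=\frac{2d\kappa}{\zeta\epsilon}.$$

*Theorem 4.1:* Assume (2), and let the model be $(\zeta,k)$-damped. For every $p$, the QP (15) has at most $\Omega^{C(k+1)}$ variables and stage constraints. Each of its feasible points gives a feasible trajectory of (1), with $\gamma=1$, of the same cost. For every $x$,

$$
V_1(x)\le\hat V(x)\le(1+\epsilon)V_{1-\epsilon}(x).\tag{16}
$$

*Proof:* The size follows from Theorem 3.3 and Lemma 4.1.

At a feasible point of (15), Lemma 4.1 gives $\|\hat w\|_\infty\le\kappa+\tau(\|\hat w\|_\infty+\kappa)$, so $\|\hat w\|_\infty\le3\kappa$. Each $\hat w_t$ is then within $4\kappa\tau=\epsilon/2$ of $(1-\epsilon/2)\mathbb W$. By (2) and convexity, $\hat w_t\in\mathbb W$. The dynamics hold by construction. This proves feasibility and the left inequality.

Let $w$ be optimal for $V_{1-\epsilon}(x)$, and take $s$ and $\xi$ from Theorem 3.3. The vectors $(Kw)_t$ and $\xi_\alpha$ lie in $(1-\epsilon)\mathbb W$ by convexity, and $\|\hat w-Kw\|_\infty\le\tau\kappa\le\epsilon/2$. Hence $(s,\xi)$ is feasible for (15). With $\|w\|_H^2=\sum_tw_t'Hw_t$, Jensen's inequality and (2) give
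$$\|\hat w\|_H\le\|Kw\|_H+\kappa\tau\|w\|_2\le(1+\epsilon/8)\|w\|_H.$$
The terminal cost is unchanged, and the right inequality follows. ■

*Remark 4.1:* If $0\in\mathbb X$, scaling a trajectory in (16) gives $\hat V((1-\epsilon)x)\le V_1(x)$. Thus (15) is feasible on $1-\epsilon$ times the original feasible set. In LPV-MPC, a single size bound covers all parameter values that share $\zeta$ and $k$. The bound for $\zeta=1$ and $k=\lceil n/2\rceil$ covers every model.

### B. Forming the QP

We count exact operations on real numbers, including sines and cosines, and take the poles and $\omega$ as given. Finding the poles is an algebraic problem of degree at most $2n$ that does not involve $p$.

*Theorem 4.2:* Under the assumptions of Theorem 4.1, the cost matrix of (15) and the linear maps in its constraints can be computed in $\Omega^{C(k+1)}\log^C(2p)$ operations. The same bound holds for recovering any one stage $\hat w_t$, in particular the first input.

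*Proof:* The blocks are explicit. For $k=0$, so is $\mathcal N$. For $k\ge1$, Appendix E obtains $\mathcal N$ from $\Omega^{C(k+1)}$ integer feasibility problems in $k+1$ unknowns, with coefficients of $O(\log(p\Omega))$ bits. Each is solved in $(k+1)^{O(k+1)}$ times a polynomial in its length [15].

For the matrices we use doubling, as is classical for Riccati equations [16]. Put $y=\Theta\xi$. To an interval we attach three objects:

- the subspace of endpoint pairs that a trajectory on that interval can join;
- the minimum of $\sum_t|w_t-y_t|^2$ over the trajectories with given endpoints;
- the cost $\sum_tw_t'Hw_t$ of the unique minimizer.

The last two are quadratic forms in the endpoints and in the parameters of $y$. For a single stage they come from a least-squares problem in $u$. Two adjacent intervals are merged by minimizing the sum of their first forms over the common state. This equality-constrained problem has $n$ unknowns and a unique solution, which is linear in the remaining data. Substitution gives the three objects for the union.

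Inside a block, $y$ is a trigonometric polynomial with at most $d(2R+1)^k$ coefficients. Use as parameters its coefficients relative to the left end of the interval. The objects then depend only on the length of the interval. All lengths $2^i\le p$ are obtained in $O(\log p)$ merges, and each block in $O(\log p)$ more. Finally, merge the blocks.

At the root we obtain $\mathcal S$, parametrized by its endpoints, and the cost in (15). Descending through the merges gives any $\hat w_t$ as a linear function of $(s,\xi)$. All the matrices involved have order at most $\Omega^{C(k+1)}$. ■

## V. Lower bounds

### A. Linear parametrizations

Move blocking, basis functions, and (13) all restrict the input sequence to a fixed subspace. An offset that is linear in the initial state adds at most $n$ dimensions to it.

*Theorem 5.1:* Let $k\ge1$ and $0<\epsilon\le(8k)^{-8}$. For all large $p$ there is a $(1,k)$-damped instance of (1), with $n=2k+1$, $m=1$, and $\kappa=\sqrt d$, with the following property. If a subspace $\mathcal U\subseteq\mathbb R^p$ contains a feasible input for $V_1(x)$ whenever $V_{1-\epsilon}(x)<\infty$, then
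$$\dim\mathcal U\ge\tfrac14\epsilon^{-k/16}-1.$$

*Proof:* Choose $\omega_1,\dots,\omega_k\in(0,\pi)$ so that they and $2\pi$ are rationally independent, and let $\omega_0=0$. Take one real and $k$ complex states,
$$x^{(l)}_{t+1}=e^{\mathrm i\omega_l}\big(x^{(l)}_t+u_t/p\big),\qquad0\le l\le k,$$
with $H=I$, $\mathbb W=[-1,1]^d$, and $\mathbb X=\{0\}$. As $p\to\infty$ the poles tend to $1$ and $e^{\pm\mathrm i\omega_l}$. For large $p$ there are thus one positive pole and $k$ conjugate pairs, so the model is $(1,k)$-damped.

The terminal constraint gives $x_t^{(l)}=-p^{-1}\sum_{j\ge t}e^{\mathrm i\omega_l(t-j)}u_j$. Hence every input bounded by $1-\epsilon$ is feasible for the tightened problem from some initial state. Two inputs that are feasible from the same state have equal sums against each $e^{\mathrm i\omega_lt}$.

Below, distances are in root mean square over $t$. Let $\phi$ be uniform on the $k$-torus and $\vartheta$ uniform on $[-k,k]$. Put
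$$S_t=\sum_{l=1}^k\cos(\omega_lt+\phi_l),\qquad v_t=\operatorname{sign}(S_t-\vartheta).$$
The hypothesis, applied to $(1-\epsilon)v$, gives $u\in\mathcal U$ with $|u_t|\le1$ and
$$\frac1p\sum_t|S_t-\vartheta|\,|v_t-u_t|=\frac1p\sum_t(S_t-\vartheta)(v_t-u_t)\le2k\epsilon.$$
For each $t$, the event $|S_t-\vartheta|\le k\sqrt\epsilon$ has probability at most $\sqrt\epsilon$ in $\vartheta$. Splitting on this event gives $\mathbb E_\vartheta\operatorname{dist}(v,\mathcal U)^2\le8\sqrt\epsilon$.

Let $\mathcal U_1$ be the complex span of $\mathcal U$ and the constants, and put $T=1/(4k\epsilon^{1/4})$. The identity
$$e^{\mathrm iTS_t}=\cos(Tk)+\frac{\mathrm iT}2\int_{-k}^k\operatorname{sign}(S_t-\vartheta)e^{\mathrm iT\vartheta}\,d\vartheta$$
shows that $\operatorname{dist}(e^{\mathrm iTS},\mathcal U_1)^2\le1/2$ for every $\phi$. Consider the matrix
$$\Sigma(t,j)=\frac1p\,\mathbb E_\phi\,e^{\mathrm iT(S_t-S_j)}=\frac1p\prod_{l=1}^kJ_0\Big(2T\sin\frac{\omega_l(t-j)}2\Big),$$
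where $J_0$ is the Bessel function. Its compression to $\mathcal U_1$ has trace at least $1/2$. By Cauchy–Schwarz, $\dim\mathcal U_1\cdot\|\Sigma\|_{\rm F}^2\ge1/4$.

Weyl's equidistribution theorem and the bound $J_0(x)^2\le\min(1,2/(\pi x))\le(2/(\pi x))^{1/2}$, $x>0$, give
$$\lim_{p\to\infty}\|\Sigma\|_{\rm F}^2=\Big(\frac1\pi\int_0^\pi J_0(2T\sin x)^2dx\Big)^k\le\Big(\frac2{\sqrt{\pi T}}\Big)^k<\Big(\frac2T\Big)^{k/2}.$$
Since $T/2\ge\epsilon^{-1/8}$, the claim follows. ■

On these instances Theorem 4.1 gives the size $\epsilon^{-O(k)}$, so its exponent is optimal up to a constant factor.

### B. Arbitrary algorithms

By (16), the feasibility of (15) separates instances with $V_{1-\epsilon}(x)<\infty$ from those with $V_1(x)=\infty$. The next result concerns this task in the bit model. Its encoding by coprime periods is familiar from hardness proofs for linear recurrences [17].

*Theorem 5.2:* Assume the exponential time hypothesis. No algorithm separates these two cases on all $(\zeta,k)$-damped instances in time $F(k)(\Omega b)^{o(k)}$, where $F$ is computable and $b$ is the input length with $p$ written in binary.

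*Proof:* Under the hypothesis, the existence of a $k$-clique in a graph on $N$ vertices cannot be decided in time $F(k)N^{o(k)}$ [18]. Let $3\le k\le N$ and label the vertices $0,\dots,N-1$. Let $q_1,\dots,q_k$ be the first $k$ primes not smaller than $N$, and put $p=\prod_lq_l$.

For each pair $l<j$, take a cyclic shift register of length $q_lq_j$. Load it so that its head at time $t$ is $1$ if $\{t\bmod q_l,\ t\bmod q_j\}$ is an edge, and $0$ otherwise. Let $A$ collect these registers, and let $B=0$. Let $c'x_t$ be the sum of the $h=\binom k2$ heads. By the Chinese remainder theorem, $c'x_t=h$ for some $t<p$ exactly when there is a $k$-clique.

Take $H=I$, $\mathbb X=\mathbb R^n$, $\epsilon=1/(2h)$, and $\mathbb W=\{w\in[-2,2]^d:c'x\le h-1/3\}$. Then (2) holds with $\kappa=2\sqrt d$. If there is a clique, $V_1=\infty$. Otherwise $V_{1-\epsilon}<\infty$.

The poles are roots of unity of orders dividing the numbers $q_lq_j$. Thus (4) holds with $\omega_l=2\pi/q_l$ and $\zeta=1/(2\max_lq_l)$. Since $\Omega b=N^{O(1)}$, the claim follows. ■

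## VI. Conclusions

A time-invariant constrained MPC problem satisfying (2) can be condensed into an exactly feasible QP whose size depends on neither the horizon nor the time constants. The loss is a factor $1+\epsilon$ relative to the problem with slightly tightened constraints. The size is polynomial for a fixed number of fundamental frequencies, and its exponent must grow linearly in that number.

These are complexity results. The absolute constants in the exponents are large and have not been optimized, and we make no claim of a practical speed-up. The construction is analyzed in exact arithmetic. The guarantees concern each optimization problem separately, and do not address closed-loop stability under a changing parameter.

## Appendix

### A. Proof of Lemma 2.1

(a) Let $\gamma=\max_{|z|=1}\|F(z)\|_2$. The Hankel matrix $[F_{i+j+1}]_{i,j\ge0}$ has rank at most $n$ and norm at most $\gamma$, so its nuclear norm is at most $n\gamma$. The nuclear norm bounds the sum of the block norms along any block diagonal. The main diagonal and the next one contain every $F_t$ with $t\ge1$, and $\|F_0\|_2\le\gamma$.

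(b) Let $(A_c,B_c)$, of order $n_c$, be the restriction of the model to its reachable subspace in an orthonormal basis. Let $X_c$ and $L_c$ be the stabilizing Riccati solution and the optimal gain for identity weights. Put $D=(I+B_c'X_cB_c)^{-1/2}$.

Let $G$ map $v$ to $(x,u)$ under the feedback $u=L_cx+Dv$. Then $MG=0$. The Riccati identity
$$|w_t|^2+x_{t+1}'X_cx_{t+1}=|v_t|^2+x_t'X_cx_t$$
gives $G^*G=I$. For $w\in\mathcal T_0$, take $v=D^{-1}(u-L_cx)$. With $a_c=\det(I-z(A_c+B_cL_c))$, Cramer's rule shows that $a_cG$ is a polynomial of degree at most $n_c$.

It remains to identify the closed-loop eigenvalues as poles. Let $\Gamma=z(I-zA)^{-1}B$, and let $G_u$ consist of the input rows of $G$. On the unit circle,
$$|\det G_u|^2\det(I+\Gamma^*\Gamma)=1,\qquad\det G_u=\det D\,\frac{\det(I-zA_c)}{a_c},$$
and $\Delta=|\det(I-zA)|^2\det(I+\Gamma\Gamma^*)$. Hence $\Delta$ is a positive multiple of $|a_c|^2\,|\det(I-zA)/\det(I-zA_c)|^2$. The quotient is a polynomial of degree at most $n-n_c$, which proves the claim.

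### B. Proof of Lemma 3.1

Write $T=T_\mu$ and $X=T/\delta\ge2T$. By (5), each edge with $\langle e\rangle\le3X$ is cut with probability at least $\rho=\min(1,1/(\delta T))$. Let $l_t$ be the diameter of the uncut segment containing $t$. We use two consequences.

(i) If $\langle t\rangle\le2X$, then $\mathbb E\min(1,l_t/T)\le2(1-\rho)/(\rho T)\le2\delta$.

(ii) Any $X/4$ or more edges with $\langle e\rangle\le3X$ are all uncut with probability at most $e^{-1/(4\delta^2)}\le2\delta$.

If $j\sim t$ and $h=|j-t|$, then (4) gives $|1-\mu^h|\le(2\pi\delta+h/T)/\zeta$. By (i),

$$
\gamma_t:=\mathbb E\max_{j\sim t}\min\big(2,\ |1-\mu^h|+h/T\big)\le11\eta\qquad\text{if }\langle t\rangle\le2X.\tag{17}
$$

*Rows near the endpoints.* If $v=E_\mu y$ and $\|y\|_\infty\le1$, then $\|v\|_\infty\le1$ and $v_{t+1}=\mu v_t+y_t/T$. Thus $|v_j-v_t|\le\min(2,|1-\mu^h|+h/T)$. It follows that

$$
\text{row }t\text{ of }(I-K)E_\mu\text{ has }\ell_1\text{ norm at most }\gamma_t.\tag{18}
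$$

*Exponentials starting near the endpoints.* Let $g=z^tg_\mu$ with $\langle t\rangle\le X$. We have $\|(I-K)g\|_1\le\sum_{i,j}K(i,j)|g_i-g_j|$. Pairs with $i,j\ge t$ contribute at most $2\sum_j|g_j|\gamma_j$. Here (17) applies for $j\le t+X/2$, and the remaining $|g_j|$ sum to at most $Te^{-1/(2\delta)}$. Pairs with exactly one index below $t$ contribute at most $2\mathbb E\min(T,l_t)\le4\delta T$. Therefore

$$
\|(I-K)z^tg_\mu\|_1\le C\eta T\qquad\text{if }\langle t\rangle\le X.\tag{19}
$$

If $T\ge\delta p$, every $t$ has $\langle t\rangle\le X$. The columns of $E_\mu$ are shifts of $g_\mu/T$, so (18) and (19) prove the last claim of the lemma.

*The operator $Q_\mu$.* The sequence $(I-K)g_\mu$ vanishes for $t<0$, because the edge $0$ is cut. It is bounded by $\gamma_t$ for $0\le t\le2X$. For $t>2X$, (ii) shows that, except with probability $2\delta$, the class of $t$ lies beyond $X$, where $|g_\mu|\le e^{-1/\delta}$. Hence $\|(I-K)g_\mu\|_\infty\le C\eta$. Combining this with (19), $\|g_\mu\|_1=T$, $\|g_\mu\|_\infty=1$, and $1-|\mu|^2\le2/T$ gives $\|(I-K)Q_\mu\|_\star\le C\eta$.

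*The commutator.* Since $E_\mu'=\mathcal RE_\mu\mathcal R$, the $\ell_1$ and $\ell_\infty$ norms of $[K,E_\mu]$ are equal, and it suffices to bound its rows. Row $t$ of $E_\mu$ is $\mathcal Rz^{-t}g_\mu/T$. For $\langle t\rangle\le X$, apply (18) and (19) to
$$[K,E_\mu]=E_\mu(I-K)-(I-K)E_\mu.$$

Now let $\langle t\rangle>X$ and $1\le h\le X/4$. Row $t$ of $[K,z^h]$ has norm $\|K(t,\cdot)-K(t-h,\cdot-h)\|_1$. Couple the random partition with a copy translated by $h$. The law of the arcs is translation invariant, so use the same arcs in both. Decide the two cuts at each edge with one uniform variable. The classes of $t$ then coincide if, on each side of $t$, the first edge cut in either partition is cut in both.

Given that this first edge is $e$, the probability of disagreement is at most $|\log\rho_e-\log\rho_{e-h}|$. Since $f$ decreases and $x^2f(x)$ increases, this is at most $8h/X$ when $\langle e\rangle\ge X/2$. To reach an edge with $\langle e\rangle<X/2$, one must pass at least $X/4$ edges with $X/2\le\langle e\rangle\le X$. By (ii), this has probability at most $2\delta$.

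The row of $[K,z^h]$ therefore has norm at most $4(8h/X+2\delta)$, a bound that is trivial for $h>X/4$. The moduli of the coefficients of $E_\mu$ form a probability distribution with mean $T$. Averaging over $h$ bounds row $t$ of $[K,E_\mu]$ by $40\delta$.

### C. Proof of Lemma 3.2

*A scalar recurrence.* Since $s\perp\mathcal T_0$, we have $s=\chi M^*v$ for some $v$ supported in $[0,p]$. Since $s\in\mathcal T$, we have $(MM^*v)_t=0$ for $1\le t<p$. The adjugate of $MM^*$ involves only the powers $z^h$ with $|h|<n$, so $(\Delta v)_t=0$ for $n\le t\le p-n$. Consequently,

$$
\Delta s\ \text{ is supported in }[-n,n)\cup[p-n,p+n).\tag{20}
$$

*Removing the slow part.* Let $\mu_i=r\lambda_i$, $\Psi_i=(1-\lambda_iz)/(1-\mu_iz)$, and $\Psi=\prod_i\Psi_i$. On the unit circle $|\Psi_i|\le2/(1+r)\le1/r$, and $r^{-n}\le2$ because $p\ge1200n^4$. By Lemma 2.1, every subproduct of $\Psi$ has $\|\cdot\|_{\rm w}\lesssim1$. Moreover,
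$$1-\Psi_i=(1-r)T_{\mu_i}\lambda_iE_{\mu_i},\qquad(1-r)T_{\mu_i}\le1.$$
If $T_{\mu_i}<\delta p$, the scalar factor is at most $600n^3\delta$ in modulus. Otherwise the last claim of Lemma 3.1 applies. In both cases $\|(I-K)(1-\Psi_i)\|_\star\lesssim\eta$.

Telescoping gives the same bound for $I-\Psi$, and reflection gives it for $I-\Psi^*$. Since $I-\Psi^*\Psi=(I-\Psi)+(I-\Psi^*)\Psi$, it remains to treat $y=\Psi^*\Psi s$, for which $\|y\|_q\lesssim\|s\|_q$.

*The two boundary layers.* Put $a_r(z)=a(rz)$. By (3), $y=\Delta s/(c\,a_ra_r^*)$. By (20), $y=y^{(0)}+z^py^{(1)}$, where each $y^{(j)}$ is a sequence supported in $[-n,n)$ divided by $a_ra_r^*$.

Let $\beta=\prod_ib_{\mu_i}=z^na_r^*/a_r$. Then $\beta y^{(j)}$ is supported on $t\ge0$, and $\beta^*y^{(j)}$ on $t<0$. With
$$Q^+=\chi_+-\beta\chi_+\beta^*,\qquad Q^-=\mathcal RQ^+\mathcal R=\chi_--\beta^*\chi_-\beta,$$
we obtain $y^{(j)}=(Q^++Q^-)y^{(j)}$. By (8),

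$$
\|(I-K)y^{(j)}\|_q\lesssim\eta\|y^{(j)}\|_q.\tag{21}
$$

*The layers do not cancel.* The product rule for $z\,d\beta/dz$ gives
$$\sum_hh|\beta_h|\le n(2n+1)\frac2{1-r}.$$
Since $Q^+=\chi_+\beta\chi_-\beta^*$, its rows $t\ge p/4$ involve only the coefficients $\beta_h$ with $h>p/4$ in the first factor $\beta$. The mirror statement holds for $Q^-$. The part of $y^{(j)}$ outside $[-p/4,p/4)$ therefore has norm at most
$$\frac{16n(2n+1)^2}{(1-r)p}\,\|y^{(j)}\|_q\le\frac14\|y^{(j)}\|_q.$$
Restricting $y$ to this interval gives $\|y\|_q\ge\frac34\|y^{(0)}\|_q-\frac14\|y^{(1)}\|_q$. Restricting to its translate by $p$ gives the same inequality with the layers exchanged. Hence $\|y^{(0)}\|_q+\|y^{(1)}\|_q\le4\|y\|_q$. Since $K$ commutes with $z^p$, (21) completes the proof.

### D. Proof of Lemma 3.3

The case $k=0$ is immediate. Let $k\ge1$, put $N_R=(R+1)^k$, and fix $t$ in a block $\mathcal I$. Row $t$ is supported in $\mathcal I$ and has entries $\sum_\alpha\theta_\alpha(t)\theta_\alpha(j)/\|\theta_\alpha\|_1$. The indices with $\theta_\alpha(t)\le\sigma/(2N_R)$ contribute total mass at most $\sigma/2$.

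For the other indices we bound $\|\theta_\alpha\|_1$ from below by the usual pigeonhole argument for Bohr sets. Let $h=\sigma/(4N_RkR)$, and cover the torus with at most $(8/h)^k$ boxes of side at most $h$. In the longer of $\mathcal I\cap[t,\infty)$ and $\mathcal I\cap(-\infty,t]$, at least $\frac12|\mathcal I|(h/8)^k$ times have their phases in one box. Translate this set so that its element nearest to $t$ lands on $t$. The translated times lie in $\mathcal I$, and their phases are within $h$ of those of $t$.

As a function of the phases, $\theta_\alpha$ is $kR$-Lipschitz in the maximum metric. Therefore
$$\|\theta_\alpha\|_1\ge\frac{|\mathcal I|}2\Big(\frac h8\Big)^k\frac\sigma{4N_R}.$$

If $j\in\mathcal I$ is not close to $t$, then for some $l$ one of $\omega_lt$, $\omega_lj$ is farther than $\sigma/2$ from $2\pi\alpha_l/(R+1)$. Thus $\theta_\alpha(t)\theta_\alpha(j)\le\cos^{2R}(\sigma/4)\le e^{-R\sigma^2/16}$. Summing over $\alpha$ and $j$, the remaining mass is at most
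$$\frac{8N_R^2}\sigma\Big(\frac8h\Big)^ke^{-R\sigma^2/16}.$$
The logarithm of the prefactor is $O(k^2\log(2kR/\sigma))$, whereas $R\sigma^2\ge Ck^3/\sigma$. For a sufficiently large absolute constant $C$, the expression is at most $\sigma/2$.

### E. Proof of Lemma 4.1

Treat a block $\mathcal I$ as a horizon in its own right. Apply Section III to it with a parameter $\delta_1$, obtaining $P_{\mathcal I}$, $\mathcal S_{\mathcal I}$, $K_{\mathcal I}$, $\sigma_1$, and a division into sub-blocks.

Put $y=\Theta\xi$. A trajectory on $\mathcal I$ with zero endpoints belongs to $\mathcal T_0$, so $P_{\mathcal I}\hat w=P_{\mathcal I}y$. Hence, on $\mathcal I$, we have $\hat w=s_{\mathcal I}+P_{\mathcal I}y$ with $s_{\mathcal I}\in\mathcal S_{\mathcal I}$, and $\|s_{\mathcal I}\|_\infty\lesssim\|\hat w\|_\infty$ by Theorem 3.1.

On $\mathcal I$, $y$ is a trigonometric polynomial of degree $R$ in each phase, bounded by $\|\xi\|_\infty$ on the whole torus. Times in one class of $K_{\mathcal I}$ have phases within $2\pi\delta_1$. Bernstein's inequality gives $\|(I-K_{\mathcal I})y\|_\infty\le2\pi kR\delta_1\|\xi\|_\infty$ on $\mathcal I$. Now write
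$$(I-K_{\mathcal I})\hat w=(I-K_{\mathcal I})s_{\mathcal I}+P_{\mathcal I}(I-K_{\mathcal I})y+[P_{\mathcal I},K_{\mathcal I}]y.$$
Bound these terms by Lemma 3.2 and Theorems 3.1 and 3.2, and apply (11) to $K_{\mathcal I}\hat w$. For $t,j\in\mathcal I$ that are close at the level $\delta_1$, this gives
$$|\hat w_t-\hat w_j|\lesssim(1+kR)\frac{\delta_1}\zeta\big(\|\hat w\|_\infty+\|\xi\|_\infty\big).$$
The choice $\delta_1=\tau\zeta/((2n)^C(1+kR))$ yields the required inequality.

It remains to select the times. Approximate each $\omega_l$ within $\sigma_1/(2p)$ by a rational multiple of $2\pi$, and divide the torus into $\lceil4\pi/\sigma_1\rceil^k$ equal boxes. For each sub-block and each box, put in $\mathcal N$ one time of the sub-block whose rounded phases lie in the box, if there is one. This is an integer feasibility problem in the time and $k$ winding numbers. Every $t$ is then close, at the level $\delta_1$, to an element of $\mathcal N$. Counting blocks, sub-blocks, and boxes gives $|\mathcal N|\le(2n/(\delta\zeta\tau))^{C(k+1)}$.
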